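# Spurious rank preservation under the common atoms prior in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian mediation analyses of cluster-randomized trials regard the dependence between potential responses as unidentified and vary it in a sensitivity analysis. Yet the common atoms enriched Dirichlet process (CA-EDP) of Ohnishi et al. (2025) carries a cross-world law of its own, because each atom predicts a response in both arms. We ask what the posterior comes to believe about this law. Consider a binary response, $n$ clusters per arm, and a cluster size $N\gg n^2\log^3N$. When the cluster risks have the same generic distribution in both arms, we prove that the posterior becomes certain that their cross-world correlation is one, whatever its true value. The conclusion is stable under small differences between the arms and holds with gamma hyperpriors on the concentration parameters. The error also reaches an identified estimand. With a fixed top-level concentration and $\log N\gg\sqrt n$, credible intervals for the total effect undercover unless the two risk distributions are mirror images, and under a generic null their coverage tends to zero. Giving each arm its own top-level process restores nominal coverage.

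## 1 Introduction

### 1.1 Background and related work

A cluster-randomized trial (CRT) observes each cluster under one treatment, so it cannot reveal how responses under the two treatments depend on each other. This dependence matters for mediation when a confounder is affected by treatment. Ohnishi et al. (2025) therefore fit the observed data with the CA-EDP and supply the cross-world law afterwards, through a Gaussian copula with a sensitivity parameter $\rho$. Ohnishi, Daniels and Li (2026) develop further sensitivity analyses. The CA-EDP combines the common atoms model (Denti et al., 2023) with the enriched Dirichlet process (Wade et al., 2011). Its atoms are shared in order to avoid the degeneracy of nested priors found by Camerlenghi et al. (2019). D'Angelo and Denti (2024) study the prior correlation that such sharing creates.

In regular partially identified models, the posterior of an unidentified parameter approaches its conditional prior on the identified set (Moon and Schorfheide, 2012). Dirichlet processes can be less well behaved. Data without ties fit the hyperparameters of the base measure as though that measure were a parametric model (Antoniak, 1974; Diaconis and Freedman, 1986). Hyperpriors on the concentration can cause inconsistency (Linero, 2026), and so can incomplete bivariate data, as in Pruitt's example (see Ghosh et al., 2006).

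Two lines of work are closest to ours. Ascolani et al. (2024) study priors whose atoms have one coordinate for each of two samples. They represent the finite-sample posterior through a latent partial matching, whose edges they call hyper-ties. Separately, permutations weighted by a given kernel are known to converge to entropic optimal transport couplings (Mukherjee, 2016; Harchaoui et al., 2024; Duan et al., 2026). They converge to deterministic couplings when the kernel is made to shrink (Pal and Wong, 2020). In these limit theorems the matching is imposed and the kernel is prescribed. Under the CA-EDP both are learned, and we know of no result on what is learned.

### 1.2 A motivating example

Suppose that a community's risk under control has density proportional to $x$ on $[0.2,0.4]$, and that its risk under treatment is an independent draw from the same density. The total effect and the cross-world correlation are both zero, and treatment harms half of the communities.

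Given many large communities, the CA-EDP concludes that the correlation is one and that treatment has almost the same effect everywhere. In the large-cluster limit, its 95% interval also declares this effect nonzero, with probability tending to one.

### 1.3 Contributions

First, we show that the posterior arranges almost all clusters in treated–control pairs, and we locate its cross-world law through a relative entropy problem (Theorem 1). The theorem allows a general hyperprior on the base measure, including one whose support contains singular laws.

Second, we solve this problem for common atoms at and near the null (Theorem 2). This is our main result. The base measure generically fails to fit the risk distribution in either arm. Placing the atoms on the diagonal pays for this misfit once, and every other placement pays strictly more.

Third, we bound the resulting coverage for the total effect (Theorem 3) and give a repair (Proposition 3). All proofs are in Appendix A.

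## 2 Trial Design, Causal Estimands, and the Prior

### 2.1 Notation and data structure

There are $2n$ clusters of common size $N=N_n$, with assignments $A_i\in\{0,1\}$, binary responses $Y_{ij}$, and no covariates. The response may be an outcome or a binary post-treatment confounder. Write $\bar Y_i$ for the cluster mean and $\mathbf Y=(\bar Y_1,\dots,\bar Y_{2n})$.

**Assumption 1 (Balanced super-population trial).** Each arm has $n$ clusters. The risk pairs $(P_i(0),P_i(1))$ are i.i.d. and independent of the assignments. Given the risks and assignments, the $Y_{ij}$ are independent Bernoulli$(P_i(A_i))$ variables. The law $\mu_a$ of $P_i(a)$ has a bounded density $f_a$ with compact support in $(0,1)$.

Let $\sigma_a^2$ be the variance of $\mu_a$. The total effect $\mathrm{TE}_0=\mathbb E\{P_i(1)-P_i(0)\}$ is identified. The joint law of the risks is not: every member of the set $\Gamma(\mu_0,\mu_1)$ of couplings gives the same law for the data.

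**Assumption 2 (Large clusters).** As $n\to\infty$, $N\to\infty$ and $n^2\log^3N/N\to0$.

Up to logarithms, this says that the sampling error $N^{-1/2}$ of a cluster mean is smaller than the spacing $1/n$ between risks.

### 2.2 The CA-EDP for a binary response

With a probit kernel, the common atom $(\beta_{0l},\beta_{1l})$ gives the risk pair
$$q_l=\big(\Phi(\beta_{0l}),\ \Phi(\beta_{0l}+\beta_{1l})\big).$$
The atoms are i.i.d. from a nondegenerate normal law, so $q_l$ has full support in $[0,1]^2$. We omit the constant regressor $N$.

Let $\mathrm{GEM}(\alpha)$ denote stick-breaking weights with Beta$(1,\alpha)$ sticks. The top-level classes have weights $(\pi_k^*)\sim\mathrm{GEM}(\alpha^*)$. Independently for each class $k$,
$$(w_{kl})_{l\ge1}\sim \mathrm{GEM}(\alpha_\theta),\qquad Z_k^*=\sum_l w_{kl}q_l,\qquad \lambda_k^*/N\sim\mathrm{Ga}(a_\lambda,b_\lambda).$$
Thus the gamma base measure for cluster size is scaled to the design. A cluster $i$ in class $k$ has $Z_i=(Z_{i0},Z_{i1})=Z_k^*$ and likelihood
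$$\mathrm{Pois}(N\mid\lambda_k^*)\ \mathrm{Bin}(N\bar Y_i\mid N,Z_{iA_i}).$$
This is model (1) of Ohnishi et al. (2025) for the present data, with the individual labels summed out. Unless stated otherwise, each of $\alpha^*$ and $\alpha_\theta$ is either fixed or given an independent gamma prior.

The model's own cross-world law and its total effect are
$$Q=\sum_k\pi_k^*\delta_{Z_k^*},\qquad \mathrm{TE}(Q)=\int(z_1-z_0)\,dQ .$$
Let $\varrho(Q)$ be the correlation of $z_0$ and $z_1$ under $Q$. We write $\Pi(\cdot\mid\mathbf Y)$ for the posterior. Limits of posterior probabilities are in probability under the true law.

### 2.3 Distributional properties

For a sequence $q=(q_l)$ in $[0,1]^d$, let $H_{q,\alpha}$ be the law of $\sum_lw_lq_l$ when $w\sim\mathrm{GEM}(\alpha)$ and $q$ is held fixed. The CA-EDP is then a mixture of Dirichlet processes,
$$Q\mid H,\alpha^*\sim \mathrm{DP}(\alpha^*H),\qquad H\sim\Lambda, \tag{1}$$
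where $\Lambda$ is the law of $H_{q,\alpha_\theta}$. Because the atoms are common to all classes, the base measure $H$ is random and can be learned.

Let $\mathcal H_d$ be the set of all $H_{q,\alpha}$, with $\alpha=\alpha_\theta$ if that parameter is fixed and $\alpha\in(0,\infty)$ otherwise.

**Proposition 1.** *Let $d\in\{1,2\}$. The constants below are locally uniform in $\alpha$.*

*(a) $\mathcal H_d$ is weakly compact.*

*(b) If the convex hull of $q$ has nonempty interior $O$, then $H_{q,\alpha}$ has a density $h$. It vanishes outside $O$ and is bounded below on each compact $K\subset O$. If the hull of $q_1,\dots,q_k$ contains the $s$-neighborhood of $K$, the lower bound depends on $q$ only through $k$ and $s$.*

*(c) If $d=1$ and $|q_{j+1}-q_j|\ge s>0$, then $\|h(\cdot+t)-h\|_1\le C|t|^c$, where $C,c>0$ depend on $q$ only through $j$ and $s$.*

*(d) If $d=1$ and $q$ is not constant, then $h(x)|x-q_1|^{1-\alpha}$ is nonincreasing in $|x-q_1|$ on each side of $q_1$.*

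Part (d) is $\alpha$-unimodality in the sense of Olshen and Savage (1970). The atoms are almost surely dense in the square, so part (b) gives
$$\Lambda\text{-almost every }H\text{ has a density bounded below on compact subsets of }(0,1)^2. \tag{2}$$

Our main result concerns arms whose risk densities are at or near a reference density $f$.

**Assumption 3 (Generic reference density).** The density $f$ has bounded variation and compact support in $(0,1)$. Its law $\mu$ is not symmetric about any point and does not belong to $\mathcal H_1$.

The last condition is automatic for a class of densities that is dense in $L^1$.

**Proposition 2.** *Let $f$ be an asymmetric density of bounded variation, and let $[x_-,x_+]\subset(0,1)$ be the smallest interval containing its support. If $f$ has positive limits from the inside at $x_-$ and $x_+$, then Assumption 3 holds.*

In particular, Assumption 3 covers the example of Section 1.2.

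## 3 Posterior Limits of the Cross-World Law

### 3.1 Pairing of treated and control clusters

Call a class a *pair* if it contains exactly one treated and one control cluster. Let $U$ be $n$ minus the number of pairs, and let $\hat\nu=(2n)^{-1}\sum_i\delta_{Z_i}$. Define
$$J(H)=\min_{\nu\in\Gamma(\mu_0,\mu_1)}\mathrm{KL}(\nu\|H),\qquad J^*=\operatorname*{ess\,inf}_{H\sim\Lambda}J(H),$$
$$\mathcal S=\{(\nu,H):\ \nu\in\Gamma(\mu_0,\mu_1),\ H\in\operatorname{supp}\Lambda,\ \mathrm{KL}(\nu\|H)\le J^*\}.$$
Under (2), the product coupling shows that $J^*<\infty$. By lower semicontinuity of KL, the set $\mathcal S$ is nonempty and compact. Distances between laws are Wasserstein distances $W_1$, summed over the two components for $(\nu,H)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\Lambda$ in (1) be any prior satisfying (2). For every $\epsilon>0$,*
$$\Pi\big(U\le\epsilon n,\ \operatorname{dist}\{(\hat\nu,H),\mathcal S\}\le\epsilon\ \big|\ \mathbf Y\big)\to1 .$$
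*If $\log N/\sqrt n\to\infty$, then also $\Pi(U\le\epsilon\sqrt n\mid\mathbf Y)\to1$.*

The data keep clusters of the same arm apart, but they cannot keep a treated cluster apart from a control cluster. The prior's preference for ties therefore produces a pair-matched design that was never run.

If $H$ is held fixed, strict convexity makes $\mathcal S$ a single point. Its coupling is the entropic transport plan familiar from the permutation models of Section 1.1. That coupling has a density, so it is never deterministic.

### 3.2 Rank preservation induced by the common atoms

Learning $H$ through the common atoms changes this conclusion.

**Theorem 2.** *Let $f$ satisfy Assumption 3. Fix $M<\infty$, a compact $K\subset(0,1)$, and $\epsilon>0$. There is $\delta>0$ with the following property. If Assumptions 1 and 2 hold, and $f_0,f_1$ are bounded by $M$, vanish outside $K$, and satisfy $\|f_a-f\|_1\le\delta$, then under the CA-EDP*
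$$\Pi\Big(\varrho(Q)>1-\epsilon,\ \int(z_1-z_0)^2dQ<\epsilon\ \Big|\ \mathbf Y\Big)\to1 .$$
*In particular, if $f_0=f_1=f$, the posterior of $\varrho(Q)$ converges to the point mass at one, whatever the true coupling.*

To see the reason, let
$$\kappa=\min_{G\in\mathcal H_1}\mathrm{KL}(\mu\|G)\in(0,\infty)$$
be the cost per cluster of fitting one arm. At the null, fitting both arms costs at least $\kappa$ per pair. We show that atoms near the diagonal come arbitrarily close to this cost. Attaining it requires $d\nu/dH$ to be a nonconstant function of $z_0$ alone, and also of $z_1$ alone. That is impossible unless the atoms are collinear.

The radius $\delta$ does not shrink with $n$. The conclusion therefore persists when the data show conclusively that the arms differ.

**Remark 1.** In the Gaussian copula of Ohnishi et al. (2025), the large-cluster risks are increasing functions of two normal cluster effects. When the two same-world correlations are equal and positive, these effects have correlation $\rho$. At the cluster level, the fitted CA-EDP thus adopts the endpoint $\rho=1$ of the sensitivity range.

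## 4 Consequences for Inference on the Total Effect

### 4.1 Coverage of credible intervals

One might hope that $\varrho(Q)$ is harmless, since it need not be reported and $\mathrm{TE}(Q)$ depends only on the marginals of $Q$. However, it controls the posterior spread of $\mathrm{TE}(Q)$. Let $\mathcal I_n$ be the equal-tailed credible interval of level $1-\beta$, and put
$$t_\beta=\Phi^{-1}(1-\beta/2),\qquad v=\tfrac12\max_{(\nu,H)\in\mathcal S}\mathrm{Var}_\nu(z_1-z_0).$$

**Theorem 3.** *Suppose Assumption 1 holds, $\alpha^*$ is fixed, $\Lambda$ satisfies (2), and $\log N/\sqrt n\to\infty$. The posterior of $\mathrm{TE}(Q)$ is consistent, but*
$$\limsup_n\ \mathbb P(\mathrm{TE}_0\in\mathcal I_n)\le 2\Phi\Big(t_\beta\sqrt{v/(\sigma_0^2+\sigma_1^2)}\Big)-1. \tag{3}$$

*(a) The bound is strictly below $1-\beta$ unless $\mu_1$ is the image of $\mu_0$ under a reflection $x\mapsto c-x$. If $\mathcal S$ is a single point, the coverage converges to the bound.*

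*(b) Under the CA-EDP, if $f_0=f_1$ satisfies Assumption 3, then $\mathbb P(0\in\mathcal I_n)\to0$. More generally, $\delta$ in Theorem 2 can be chosen so that the bound in (3) is at most $\epsilon$.*

The two sources of error can be separated. With a fixed product base measure, the coupling in $\mathcal S$ is $\mu_0\otimes\mu_1$. Pairing alone then halves the posterior variance and lowers 95% coverage to $2\Phi(1.96/\sqrt2)-1\approx83\%$. Under the null, learning the common atoms removes the remaining half.

### 4.2 Arm-specific top-level processes

Keep the common atoms, but draw the top-level weights and classes independently for the two arms. This gives conditionally independent processes $Q_0,Q_1\sim\mathrm{DP}(\alpha^*H)$, with total effect $\int z_1\,dQ_1-\int z_0\,dQ_0$.

**Proposition 3.** *Under Assumptions 1 and 2, with $\alpha^*$ fixed, the equal-tailed credible interval in this model has coverage tending to $1-\beta$.*

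The modified prior still shares atoms across arms, but it cannot place a treated and a control cluster in the same class.

## 5 Concluding Remarks

The CA-EDP is not neutral about cross-world dependence. In large clusters, misfit of its base measure acts as evidence for rank preservation, and that belief can invalidate inference on a quantity that randomization identifies.

The results have limits. They concern the untruncated prior, a binary response without covariates, and large clusters. They say nothing against the application of Ohnishi et al. (2025), whose clusters average about eleven children. Theorem 2 needs only polynomial cluster size. Theorem 3 needs much larger clusters, and it uses the factor $N^{-1/2}$ that the Poisson size model charges for each class. We have not proved that the coverage failure occurs at polynomial cluster size.

## A Technical Proofs

Positive constants $C,c$ may change from line to line. A sequence is *negligible* if it is $O(e^{-tn})$ for every $t$. The marginals of $H$ are $H^0,H^1$, with densities $h^0,h^1$.

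### A.1 Proofs of distributional properties

**Proof of Proposition 1.** Write $w_j=R_{j-1}-R_j$, where $R_0=1$, $R_j=\xi_1\cdots\xi_j$, and the $\xi_j$ are independent Beta$(\alpha,1)$. Then
$$Z=\sum_lw_lq_l=q_1+\sum_{j\ge1}R_j(q_{j+1}-q_j). \tag{4}$$
The variables $-\alpha\log R_j$ are the arrival times of a unit Poisson process. Using the same process for every $\alpha$ makes each $R_j$ increasing in $\alpha$. Since $\sum_{j\ge1}\mathbb ER_j=\alpha$,
$$W_1(H_{q,\alpha},H_{q,\alpha'})\le\sqrt d\,|\alpha-\alpha'|. \tag{5}$$

(a) By (5) and dominated convergence, $H_{q,\alpha}$ is continuous in $(q,\alpha)$, and $q$ ranges over a compact product space. As $\alpha\to0$, $w_1\to1$. As $\alpha\to\infty$, the Efron–Stein inequality bounds the variance of each coordinate of $Z$ by
$$\sum_j\mathbb ER_{j-1}^2\,\mathrm{Var}(\xi_j)=\frac{\alpha}{2(1+\alpha)^2}\to0.$$
In both cases the limit points are point masses, which belong to $\mathcal H_d$.

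(b) By compactness, there are $k$ and $s$ as in the statement. Write $Z=\sum_{l\le k}w_lq_l+R_kT$, where $T\in[0,1]^d$ is independent of $(w_1,\dots,w_k)$. This vector has a positive continuous density on the open simplex. Given $T$, the variable $Z$ is its image under a surjective affine map of bounded norm. Hence $Z$ has a density, which is carried by $O$.

Let $\bar q$ be the average of $q_1,\dots,q_k,T$. For a small $t>0$ depending only on $s$, every $z\in K$ equals $t\bar q+(1-t)z'$ with $z'$ in the hull of $q_1,\dots,q_k$. So $z$ has a preimage whose $k+1$ weights are all at least $t/(k+1)$. The density of the weights is bounded below on a ball of fixed radius around that preimage. Integrating over the fiber above $z$ gives the lower bound, uniformly in $T$.

(c) Given $(R_i)_{i\ne j}$, the variable $R_j$ has density $\{r\log(R_{j-1}/R_{j+1})\}^{-1}$ on $(R_{j+1},R_{j-1})$. The total variation of this density is
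$$B=2\{R_{j+1}\log(R_{j-1}/R_{j+1})\}^{-1}.$$
By (4), $\|h(\cdot+t)-h\|_1\le\mathbb E\min(2,B|t|/s)\le C|t|^c\,\mathbb EB^c$. By Cauchy–Schwarz, the last moment is finite for $c<\min(1,\alpha/2)$.

(d) We have $Z=q_1+\xi_1D$ with $D$ independent of $\xi_1$. Hence, for $t>0$,
$$h(q_1\pm t)=\alpha t^{\alpha-1}\,\mathbb E[|D|^{-\alpha};\ \pm D>t].\qquad\square$$

**Proof of Proposition 2.** Suppose $\mu=H_{q,\alpha}$. By Proposition 1(b), the closed hull of $q$ is $[x_-,x_+]$. Choose an endpoint $e\ne q_1$.

If $q_j\ne e$ for some $j\ge2$, then $|Z-e|\ge c(w_1+w_j)$. The ratio $w_j/(1-w_1)$ is positive and independent of $w_1$, and $\mathbb P(w_1\le t)=O(t)$. Hence $\mathbb P(|Z-e|\le t)=o(t)$, which contradicts the positive limit of $f$ at $e$.

Therefore $Z=q_1+(e-q_1)\xi_1$. Its density has a finite positive limit at $q_1$ only when $\alpha=1$. Then $\mu$ is uniform, contradicting asymmetry. $\square$

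### A.2 Auxiliary lemmas

**Lemma 1 (Completing a coupling).** *Suppose $f_0,f_1\le M$ and $h\ge\eta>0$ on $\operatorname{supp}\mu_0\times\operatorname{supp}\mu_1$. Let $\psi H$ have mass $1-m$ and marginals $\mu_a-r_a$, where $r_0,r_1$ are nonnegative measures. Then $\nu=\psi H+r_0\otimes r_1/m$ is a coupling, and*
$$\mathrm{KL}(\nu\|H)\le\int\psi\log\psi\,dH+m\log\frac{eM^2}{\eta m^2}.$$
*The added terms are read as zero when $m=0$.*

*Proof.* The measure $\nu$ is a mixture of $\psi H/(1-m)$ and $r_0\otimes r_1/m^2$, with weights $1-m$ and $m$. The second law has density at most $M^2/(\eta m^2)$ with respect to $H$. Apply convexity of KL and $-(1-m)\log(1-m)\le m$. $\square$

The next lemma adapts the usual counting argument for permutation models (see Mukherjee, 2016) to a kernel that may be discontinuous and unbounded. Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be the true realized risks of the control and treated clusters. Put
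$$\ell_H(x,y)=\frac{h(x,y)}{f_0(x)f_1(y)},\qquad \mathcal L_H=\frac1{n!}\sum_\sigma\prod_i\ell_H(x_i,y_{\sigma(i)}),\qquad \mathcal L=\int \mathcal L_H\,d\Lambda,$$
where the sum is over permutations.

**Lemma 2.** *Under Assumption 1 and (2), $\mathbb P(\mathcal L\ge e^{-n(J^*+\epsilon)})\to1$ for every $\epsilon>0$.*

*Proof.* Fix $H$ as in (2), and let $\nu$ attain $J(H)$. Since $\nu$ has a Lebesgue density and marginals $\mu_0,\mu_1$, it has a density $r$ with respect to $\mu_0\otimes\mu_1$.

Restrict $\nu$ to $\{r\le t\}$, apply Lemma 1, and let $t\to\infty$. This shows that, at an arbitrarily small cost in KL, we may take $r$ bounded. Then
$$\mathrm{KL}(\nu\|H)=\int(r\log r-r\log\ell_H)\,d(\mu_0\otimes\mu_1). \tag{6}$$
The function $\log\ell_H$ is bounded below. At a further small cost in (6), we may truncate $\ell_H$ from above, which only lowers $\mathcal L_H$. We may then replace $r$ by its conditional averages over the cells $I\times I'$ of a fine dyadic grid. This preserves the marginals, and the cost is small by Jensen's inequality and martingale convergence.

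Let $n_I$ count the $x_i$ in $I$, and let $n'_{I'}$ count the $y_j$ in $I'$. Choose a nonnegative integer table $(n_{II'})$ with these margins and $n_{II'}/n\to\nu(I\times I')$. This can be done by rounding down $(1-o_P(1))\,n\nu(I\times I')$ and filling in the remaining margins arbitrarily. By Stirling's formula, the fraction of permutations that produce this table is
$$\frac{\prod n_I!\,\prod n'_{I'}!}{n!\,\prod n_{II'}!}=\exp\Big\{-n\int r\log r\,d(\mu_0\otimes\mu_1)+o_P(n)\Big\}.$$

A uniform choice among these permutations matches a given $x_i\in I$ to a given $y_j\in I'$ with probability $n_{II'}/(n_In'_{I'})$. By the law of large numbers for bounded two-sample U-statistics, the average of $\sum_i\log\ell_H(x_i,y_{\sigma(i)})$ over them is $n\int\log\ell_H\,d\nu+o_P(n)$. Jensen's inequality and (6) now give
$$\mathbb P\big(\mathcal L_H\ge e^{-n(J(H)+\epsilon/3)}\big)\to1.$$

The set $\{H:J(H)\le J^*+\epsilon/3\}$ has positive $\Lambda$-mass. By Fubini's theorem and Markov's inequality, with probability tending to one the last bound holds on at least half of that mass. Integrating over $H$ proves the lemma. $\square$

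We also need a uniform version of Sanov's upper bound (compare Dinwoodie and Zabell, 1992).

**Lemma 3.** *Let $\mathcal F$ be a compact set of pairs of laws on $[0,1]^2$ on which $\mathrm{KL}(\nu\|H)>b$. If $\tilde\nu$ is the empirical law of $s$ independent draws from $H$, then $\mathbb P\{(\tilde\nu,H)\in\mathcal F\}\le Ce^{-sb}$, uniformly in $H$ and $s$.*

*Proof.* By the Donsker–Varadhan formula, $\mathcal F$ is covered by the open sets
$$\Big\{(\nu,H):\int g\,d\nu-\log\int e^g\,dH>b\Big\},\qquad g\text{ continuous}.$$
Take a finite subcover. By Markov's inequality, each of its members has probability at most $e^{-sb}$. $\square$

### A.3 Proof of Theorem 1

**Step 1: reduction to prior masses.** Let $\mathcal C$ be the partition of the clusters into classes. After integrating out $\alpha^*$, $\pi^*$ and the Poisson rates, its weight is proportional to
$$g_{|\mathcal C|}\prod_{B\in\mathcal C}(|B|-1)!\,\chi(|B|N), \tag{7}$$
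where
$$g_s=\mathbb E\frac{(\alpha^*)^s}{\alpha^*(\alpha^*+1)\cdots(\alpha^*+2n-1)},\qquad \chi(t)=\mathbb E\big[(\lambda_1^*/N)^te^{-t(\lambda_1^*/N-1)}\big].$$
The function $\chi$ is decreasing, and Laplace's method gives $\chi(t)\asymp t^{-1/2}$ for $t\ge1$. We also have
$$c/n\le g_{s+1}/g_s\le Cn\qquad(1\le s<2n). \tag{8}$$
This is clear for fixed $\alpha^*$. Under a Ga$(a_*,b_*)$ prior, the ratio is the mean of a density proportional to $\alpha^{a_*+s-2}e^{-b_*\alpha}\prod_{i=1}^{2n-1}(\alpha+i)^{-1}$. The product decreases in $\alpha$, and it increases after multiplication by $e^{2n\alpha}$. So the mean lies between $(a_*+s-1)/(b_*+2n)$ and $(a_*+s-1)/b_*$.

Scale the weights (7) so that the $n!$ partitions into pairs have total weight one. Define a finite measure $\mathbb M$ by giving $\mathcal C$ these weights, drawing $H\sim\Lambda$, drawing block values independently from $H$, and drawing $\mathbf Y$ from the binomial kernel. The posterior of $(\mathcal C,H,Z)$ is $\mathbb M(\cdot\mid\mathbf Y)$.

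Let $p_0$ be the true mass function of $\mathbf Y$. Keeping only partitions into pairs gives $\mathbb M(\mathbf Y)/p_0(\mathbf Y)\ge\mathbb E[\mathcal L\mid\mathbf Y]$. By the conditional Markov inequality, the right side is at least $\mathcal L/n$ with probability at least $1-1/n$. On the other hand, for any event $E$ and any set $T$ of data values,
$$\mathbb E\big[1_T(\mathbf Y)\,\mathbb M(E,\mathbf Y)/p_0(\mathbf Y)\big]\le\mathbb M(E,\ \mathbf Y\in T).$$
Lemma 2 and Markov's inequality therefore give $\Pi(E\mid\mathbf Y)\to0$ whenever
$$\mathbb P(\mathbf Y\in T)\to1\quad\text{and}\quad\limsup_n\ n^{-1}\log\mathbb M(E,\ \mathbf Y\in T)<-J^*. \tag{9}$$

**Step 2: counting partitions.** Call a cluster *crowded* if its block contains another cluster of the same arm.

There are $n!\binom nu/u!$ partitions with no crowded cluster and $U=u$. By (7) and (8), splitting a pair multiplies the weight by at most $Cn/\sqrt N$. These partitions therefore have total weight at most $\omega^u/(u!)^2$, where $\omega=Cn^2/\sqrt N=o(n)$.

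Now take a partition with $m$ crowded clusters and make each of them a singleton. This leaves $U$ unchanged and removes all crowding. Each extraction divides the weight by at most $Cn^2\sqrt N$. Each resulting partition has at most $(2n)^{2m}$ preimages, because a preimage is specified by listing its crowded clusters with a representative of each one's block. Since $Cn^4\sqrt N\le N^3$ for large $n$,
$$\mathbb M(U=u,\ m\text{ clusters are crowded})\le N^{3m}\,\omega^u/(u!)^2. \tag{10}$$
In particular, $\mathbb M$ has total mass at most $N^{7n}$.

**Step 3: the cost of crowding.** Put $\tau=(10\log N/N)^{1/2}$. By Hoeffding's inequality, a cluster mean differs from its success probability by more than $\tau$ with probability at most $2N^{-20}$. By Assumption 2, we can choose real numbers $r_n$ with
$$n^2\tau=o(r_n),\qquad r_n\log N=o(n).$$
Let $T_1$ be the set of data for which at most $r_n$ clusters have a mean within $2\tau$ of another mean in the same arm. The expected number of same-arm pairs of true risks within $4\tau$ of each other is $O(n^2\tau)$. Hence $\mathbb P(\mathbf Y\in T_1)\to1$.

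Suppose $m>4r_n$ clusters are crowded and $\mathbf Y\in T_1$. The crowded clusters form at most $m/2$ groups, each sharing a block and an arm. At least $m-r_n$ of them have no same-arm mean within $2\tau$. In each group, at most one of these can satisfy $|\bar Y_i-Z_{iA_i}|\le\tau$. So at least $m/4$ crowded clusters violate that inequality.

Given $H$, all the $Z_i$, and the data of the paired clusters, this has probability at most $2^m(2N^{-20})^{m/4}\le N^{-4m}$. Sum (10) over $m$, using this factor when $m>4r_n$ and using $r_n\log N=o(n)$ otherwise. For any event $E$ determined by $\mathcal C$, $H$, and the values $(Z_i,\bar Y_i)$ of the paired clusters, we obtain
$$\mathbb M(U=u,\ E,\ \mathbf Y\in T_1)\le e^{o(n)}\frac{\omega^u}{(u!)^2}\max_{\mathcal C:\,U=u}\mathbb M(E\mid\mathcal C), \tag{11}$$
uniformly in $u$ and $E$.

The sum $\sum_{u>\epsilon n}\omega^u/(u!)^2$ is negligible. If $\log N/\sqrt n\to\infty$, then $\omega\le N^{-1/4}$ for large $n$, and the sum over $u>\epsilon\sqrt n$ is negligible too. By (9) and (11), both claims about $U$ follow.

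**Step 4: locating the coupling.** For $\zeta\ge0$, let $\mathcal F_\zeta$ be the compact set of pairs $(\nu,H)$ such that

- $H\in\operatorname{supp}\Lambda$;
- the distance from $(\nu,H)$ to $\mathcal S$ is at least $\epsilon/2$;
- the marginals of $\nu$ are within $4\zeta$ of $\mu_0$ and $\mu_1$.

On $\mathcal F_0$ we have $\mathrm{KL}>J^*$. By compactness and lower semicontinuity, there are $b$ and $0<\zeta<\min(\epsilon/4,1/2)$ such that $\mathrm{KL}>b$ on $\mathcal F_\zeta$ and $(1-\zeta)b>J^*$.

Let $T_2$ be the set of data for which the empirical law of the means in each arm $a$ is within $\zeta$ of $\mu_a$. Then $\mathbb P(\mathbf Y\in T_2)\to1$.

Fix a partition with $U\le\zeta n$, and let $\tilde\nu$ be the empirical law of its $n-U$ pair values. Then $W_1(\tilde\nu,\hat\nu)\le2\zeta$. If $\mathbf Y\in T_2$ and $(\hat\nu,H)$ is farther than $\epsilon$ from $\mathcal S$, at least one of the following holds.

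1. More than $\zeta(n-U)$ paired clusters have $|\bar Y_i-Z_{iA_i}|>\zeta$.
2. The pair $(\tilde\nu,H)$ belongs to $\mathcal F_\zeta$.

Given the partition, the first event has probability at most $4^n(2e^{-2N\zeta^2})^{\zeta n/2}$, which is negligible. By Lemma 3, the second has probability at most $Ce^{-(1-\zeta)nb}$. Since $\sum_u\omega^u/(u!)^2\le e^{2\sqrt\omega}=e^{o(n)}$, the bound (11) verifies (9) with $T=T_1\cap T_2$. $\square$

### A.4 Proof of Theorem 2

The minimum defining $\kappa$ is attained and positive by Proposition 1(a), and finite by Proposition 1(b).

**Lemma 4 (The misfit can be paid once).** *Given $f$, $M$, $K$ and $\epsilon>0$, there is $\delta>0$ such that $J^*\le\kappa+\epsilon$ for all $f_0,f_1$ as in Theorem 2.*

*Proof.* **Step 1: moving the support into the interior.** Let $H_{q,\alpha}\in\mathcal H_1$ attain $\kappa$, and let $h$ be its density. The closed hull $[q_-,q_+]$ of $q$ contains the smallest interval $[x_-,x_+]$ supporting $\mu$. We first make this inclusion strict at both ends, at a small cost.

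If both endpoints are shared, dilate the atoms by a factor $1+t$ about the midpoint. If exactly one is shared, dilate them about the other endpoint of $[q_-,q_+]$. For small $t>0$, the atoms stay in $[0,1]$ and the interior of their hull contains $[x_-,x_+]$. The new density is $h(x_t)/(1+t)$, where $x_t$ is the point $x$ moved slightly toward the center of dilation.

By Proposition 1(d), $h(x_t)\to h(x)$ almost everywhere as $t\to0$. Away from shared endpoints, $h(x_t)\ge c$ by Proposition 1(b). Near a shared endpoint $e$, part (d) gives
$$h(x_t)\ge c\,h(x)\ \text{ if }q_1\ne e,\qquad h(x_t)\ge c\,|x-e|^\alpha\ \text{ if }q_1=e.$$
Since $f$ is bounded and $\kappa<\infty$, the functions $-\log h(x_t)$ thus have a common $\mu$-integrable upper bound. By Fatou's lemma, the KL divergence after dilation has upper limit at most $\kappa$.

We obtain a law $\tilde G=H_{\tilde q,\alpha}$ with $\mathrm{KL}(\mu\|\tilde G)\le\kappa+\epsilon/2$, whose density $\tilde h$ is bounded below on a neighborhood of $[x_-,x_+]$. Put $\phi=f/\tilde h$, with $\phi=0$ where $f=0$. This function is bounded.

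**Step 2: nearly diagonal atoms.** For a large integer $L$, let $\mathcal E_L$ be the event that

- $|\alpha_\theta-\alpha|\le e^{-L}$;
- both coordinates of the CA-EDP atom $q_l$ are within $e^{-L}$ of $\tilde q_l$, for every $l\le L$;
- $q_{L+1},\dots,q_{L+4}$ lie in small fixed neighborhoods of the four corners of the square, so that their hull contains a fixed neighborhood of $K^2$.

This event has positive prior probability. Let $(Z_0,Z_1)\sim H=H_{q,\alpha_\theta}$. All constants below are uniform over $\mathcal E_L$ and over large $L$.

Since $\mathbb ER_L=\{\alpha_\theta/(1+\alpha_\theta)\}^L$, the bound (5) gives
$$\mathbb E|Z_0-Z_1|+W_1(H^a,\tilde G)\le Ce^{-cL}. \tag{12}$$
Moreover,
$$h\ge\eta_L:=e^{-CL\log L}\quad\text{on }K^2. \tag{13}$$
To see this, fix a small $c'>0$. With probability at least $(c/L)^L$, all of $\xi_1,\dots,\xi_L$ exceed $1-c'/L$, so that $R_L\ge1-c'$. Given such values, $Z$ is an affine image, close to the identity, of $\sum_{l>L}w_lq_l/R_L$. By Proposition 1(b) with $k=4$, this tail has density at least $c$ on a neighborhood of $K^2$.

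**Step 3: approximately correct marginals.** By Proposition 1(c), the densities $h^0,h^1,\tilde h$ satisfy a common bound $\|g(\cdot+t)-g\|_1\le C|t|^c$. So does $\phi$, because $f$ has bounded variation and $\tilde h$ is bounded below near its support.

Let $g_t$ denote the average of $g$ over a window of radius $t$. Then
$$\|h^a-\tilde h\|_1\le Ct^c+W_1(H^a,\tilde G)/t .$$
The function $\phi_t$ is Lipschitz with constant $C/t$. Also, replacing $h^a$ by $h^a_s\le1/(2s)$ shows that $\int|\phi-\phi_t|\,h^a\le Cs^c+Ct^c/s$. Hence
$$\mathbb E|\phi(Z_0)-\phi(Z_1)|\le Cs^c+Ct^c/s+C\,\mathbb E|Z_0-Z_1|/t.$$
Take $t$ to be the square root of the bound in (12), and take $s=t^{c/2}$. Both right sides are then at most $Ce^{-cL}$, with new constants.

Let $p_0',p_1'$ be the marginal densities of the measure $\phi(z_0)H$. We have $p_0'=\phi h^0$ and $\|p_1'-\phi h^1\|_1\le\mathbb E|\phi(Z_0)-\phi(Z_1)|$. Since $\phi\tilde h=f$, it follows that $\|p_a'-f\|_1\le Ce^{-cL}$. With $\delta=e^{-L}$, we also get $\|p_a'-f_a\|_1\le Ce^{-cL}$.

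**Step 4: exact marginals.** Put
$$\psi(z)=\phi(z_0)\prod_{a=0}^1\min\{1,\ f_a(z_a)/p_a'(z_a)\}.$$
The marginals of $\psi H$ are at most $\mu_0$ and $\mu_1$. Moreover $\int|\psi-\phi(z_0)|\,dH\le Ce^{-cL}$, so the missing mass satisfies $m\le Ce^{-cL}$.

The function $x\log x$ is uniformly continuous on $[0,\|\phi\|_\infty]$. Therefore, as $L\to\infty$,
$$\int\psi\log\psi\,dH=\int(\phi\log\phi)\,\tilde h\,dx+o(1)=\mathrm{KL}(\mu\|\tilde G)+o(1).$$
By (13), the extra term in Lemma 1 is $O(e^{-cL}L\log L)$. So for a sufficiently large fixed $L$, we have $J(H)\le\kappa+\epsilon$ throughout $\mathcal E_L$. $\square$

**Lemma 5 (Rigidity).** *Under Assumption 3, if $\nu\in\Gamma(\mu,\mu)$, $H\in\mathcal H_2$ and $\mathrm{KL}(\nu\|H)\le\kappa$, then $\nu$ and $H$ are carried by the diagonal.*

*Proof.* For each $a$, the chain rule gives
$$\mathrm{KL}(\nu\|H)=\mathrm{KL}(\mu\|H^a)+\int\mathrm{KL}\{\nu(\cdot\mid z_a)\,\|\,H(\cdot\mid z_a)\}\,d\mu(z_a).$$
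Since $H^a\in\mathcal H_1$, the first term on the right is at least $\kappa$. So the second term vanishes. With $\phi_a=d\mu/dH^a$, we conclude that
$$d\nu/dH=\phi_0(z_0)=\phi_1(z_1)\qquad H\text{-almost surely}.$$

Suppose the hull of the atoms has nonempty interior $O$. By Proposition 1(b), this identity holds Lebesgue-almost everywhere on $O$. By Fubini's theorem, $d\nu/dH$ is essentially constant on each open rectangle in $O$. Since $O$ is connected, it is essentially constant on $O$. Then $\nu=H$ and $\mu=H^0\in\mathcal H_1$, a contradiction.

Hence $H$ is carried by a line, and so is $\nu$. The marginals of $\nu$ have the same positive variance, so the line has slope $\pm1$. Slope $-1$ would make $\mu$ symmetric. With slope $1$, equality of the means forces the intercept to be zero. $\square$

**Proof of Theorem 2.** Let $\mathcal S_0$ be the compact set of pairs satisfying the hypotheses of Lemma 5. Every open neighborhood of $\mathcal S_0$ contains $\mathcal S$ once $\delta$ is small enough. Otherwise, take pairs outside that neighborhood along a sequence $\delta\to0$. Since $\operatorname{supp}\Lambda\subset\mathcal H_2$, compactness, Lemma 4 and lower semicontinuity give a limit point in $\mathcal S_0$, a contradiction.

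For $(\nu,H)\in\mathcal S_0$, every mixture of $\nu$ and $H$ is carried by the diagonal. No such mixture is a point mass, because $\nu\ll H$ and $\mu$ has a density. Each mixture therefore has $\varrho=1$ and zero mean squared effect. By compactness and continuity, both statements hold up to $\epsilon/2$ for all mixtures formed from pairs near $\mathcal S_0$.

Finally, given $H$, $\alpha^*$, the $Z_i$ and the data, conjugacy gives
$$Q\sim\mathrm{DP}(\alpha^*H+2n\hat\nu). \tag{14}$$
The first and second moments of $Q$ have conditional variance $O(1/n)$. Their conditional means are the moments of a mixture of $H$ and $\hat\nu$. Theorem 1 completes the proof. $\square$

### A.5 Proofs of coverage results

**Proof of Theorem 3.** The growth condition implies Assumption 2. Let $\hat\Delta$ be the difference between the arm averages of the $\bar Y_i$. The central limit theorem gives
$$\sqrt n(\hat\Delta-\mathrm{TE}_0)\Rightarrow \mathrm N(0,\sigma_0^2+\sigma_1^2). \tag{15}$$

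The measure $\mathbb M$ has total mass at most $N^{7n}$, so Hoeffding's inequality gives
$$\mathbb M\big(\max_i|\bar Y_i-Z_{iA_i}|>\epsilon/\sqrt n\big)\le4nN^{7n}e^{-2N\epsilon^2/n}. \tag{16}$$
This is negligible under Assumption 2. By (9), the maximum is $o(n^{-1/2})$ in posterior probability.

Put $\Delta_i=Z_{i1}-Z_{i0}$, and let $\bar\Delta$ be the average of the $\Delta_i$ over all $2n$ clusters. A pair consisting of a control cluster $i$ and a treated cluster $i'$ contributes $\Delta_i+\Delta_{i'}=2(Z_{i'1}-Z_{i0})$. Therefore
$$|\bar\Delta-\hat\Delta|\le2\max_i|\bar Y_i-Z_{iA_i}|+2U/n.$$
By Theorem 1, this is $o(n^{-1/2})$ in posterior probability.

As for the Bayesian bootstrap (Lo, 1987), represent (14) using independent standard exponentials $E_1,\dots,E_{2n}$ and a weight $E_0\sim\mathrm{Ga}(\alpha^*,1)$ for the base component. Then
$$\mathrm{TE}(Q)-\bar\Delta=\frac{\sum_{i=1}^{2n}(E_i-1)(\Delta_i-\bar\Delta)+O(E_0)}{E_0+\sum_{i=1}^{2n}E_i}.$$
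Since $|\Delta_i|\le1$, Lindeberg's theorem shows that the conditional law of $\sqrt n\{\mathrm{TE}(Q)-\bar\Delta\}$ approaches
$$\mathrm N\big(0,\ \tfrac12\mathrm{Var}_{\hat\nu}(z_1-z_0)\big)$$
in bounded Lipschitz distance, uniformly in $H$ and the $Z_i$.

By Theorem 1, this variance is at most $v+o(1)$ in posterior probability. Hence the posterior is consistent, and both endpoints of $\mathcal I_n$ lie within $\{t_\beta\sqrt v+o_P(1)\}/\sqrt n$ of $\hat\Delta$. Together with (15), this proves (3).

If $\mathcal S$ is a single point, the variance converges to $v$. The endpoints are then $\hat\Delta\pm t_\beta\sqrt{v/n}+o_P(n^{-1/2})$, so the coverage converges to the bound.

For the rest of (a), every coupling satisfies
$$\sigma_0^2+\sigma_1^2-\tfrac12\mathrm{Var}_\nu(z_1-z_0)=\tfrac12\mathrm{Var}_\nu(z_0+z_1).$$
The maximum defining $v$ is attained. So $v<\sigma_0^2+\sigma_1^2$ unless $z_0+z_1$ is constant under some coupling.

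For (b), the proof of Theorem 2 shows that $\mathcal S$ lies in any given neighborhood of $\mathcal S_0$ when $\delta$ is small. Hence $v\to0$ uniformly as $\delta\to0$, while $\sigma_0^2+\sigma_1^2$ stays bounded below. When $f_0=f_1=f$, this gives $v=0$. $\square$

**Proof of Proposition 3.** Blocks now lie within arms. Define $\mathbb M$ as before, scaled so that the partition into singletons has weight one. The extraction argument of Section A.3, Step 2, again bounds its total mass by $N^{7n}$.

By (2), there is $c>0$ such that $h^0\ge cf_0$ and $h^1\ge cf_1$ with positive $\Lambda$-probability. The partition into singletons therefore gives $\mathbb M(\mathbf Y)/p_0(\mathbf Y)\ge e^{-Cn}$. The argument for (9), combined with (16), shows that $\max_i|\bar Y_i-Z_{iA_i}|=o(n^{-1/2})$ in posterior probability.

Given $H$ and the $Z_i$, the processes $Q_a\sim\mathrm{DP}(\alpha^*H+\sum_{i:A_i=a}\delta_{Z_i})$ are independent. In arm $a$, the empirical variance of the $Z_{ia}$ tends to $\sigma_a^2$. The exponential representation, applied to each arm, shows that the posterior of $\sqrt n(\mathrm{TE}-\hat\Delta)$ converges to $\mathrm N(0,\sigma_0^2+\sigma_1^2)$. Comparison with (15) gives coverage $1-\beta$. $\square$
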